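# NOWHERE EQUI-SUBDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Equi-subdifferentiability at a pair $(x,x^*)$ is the weakest of the uniformity properties listed by Penot. We determine when it can fail everywhere. Given a Banach space $X$ and a concave modulus $\omega$, a densely subdifferentiable, nowhere equi-subdifferentiable function of class $C^\omega$ exists on $X$ exactly when $X$ is infinite dimensional and either $\omega'(0)=+\infty$ or $X$ is not Asplund. If $\omega'(0)=+\infty$ and $X$ has an infinite dimensional quotient with a shrinking basis, the example can be chosen with equal Fréchet and Clarke subdifferentials at all points, and it shares them with a function which is equi-subdifferentiable at the origin. On such spaces, which include all infinite dimensional reflexive spaces, equi-subdifferentiability of continuous functions has no characterization by the subdifferential alone.

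**Key words:** *Asplund space, equi-subdifferentiability, modulus of continuity, regularity, rough function, subdifferential*

**Mathematics Subject Classification:** *49J52, 46G05, 46B22*

## 1 Introduction

Each Fréchet subgradient of a function gives an affine minorant, up to a remainder which depends on the subgradient. In [11], Penot arranges nonsmooth functions according to how uniformly this remainder can be chosen. His weakest requirement is that, at a single point, one remainder should serve all subgradients close to a given one. It originates in the weak regularity of Jourani [8]. Stronger requirements are used in [1] and [10].

Three questions test the limits of this theory. (1) Does a continuous function with subgradients on a dense set meet the weakest requirement at least once? (2) Does it do so if all the usual subdifferentials agree at every point? (3) Can the subdifferential characterizations of [11, Thms 5.1, 5.3] be extended to the pointwise properties, for which [11, Prop. 5.4] gives only a sufficient condition?

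Theorem 3.1 answers (1) for every Banach space and every concave modulus of continuity. There are only two positive cases: finite dimensional spaces, and Lipschitzian functions on Asplund spaces. The main step is a Lipschitzian example on an arbitrary non-Asplund space. It also shows that the two characterizations just quoted fail in every such space. Theorem 5.1 answers (2) and (3) negatively, for every non-Lipschitz modulus, on spaces having an infinite dimensional quotient with a shrinking basis.

The closest examples we know concern other properties. Góra and Stern [6], on the line, and Ferrera and Gómez Gil [5], on separable Hilbert spaces, study functions of Takagi–van der Waerden type whose subdifferential is the whole space on a countable dense set and is empty elsewhere. Those results locate the subgradients, whereas our concern is their uniformity. Zajíček [13] constructs a nowhere semiconvex $C^1$ function, which is equi-subdifferentiable everywhere since it is differentiable. Functions which share a subdifferential without differing by a constant appear in [2], [3].

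We borrow three classical devices: series of sawtooth functions, Cantor staircases, and the roughness of non-Asplund spaces discovered by Leach and Whitfield [9]. The positive result for Lipschitzian functions is a direct consequence of Preiss's theorem [12].

## 2 Preliminaries

Throughout, $X$ is a nonzero real Banach space and $B(x,r)$ is an open ball. For a continuous $f:X\to\mathbb R$, the *Fréchet subdifferential* $\partial^Ff(x)$ is the convex set of $x^*\in X^*$ such that
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|).$$
We call $f$ *densely subdifferentiable* if $\partial^Ff$ has dense domain. The *Clarke–Rockafellar subdifferential* is $\partial^Cf(x):=\{x^*:x^*\le f^C(x,\cdot)\}$, where
$$f^C(x,u):=\sup_{\varepsilon>0}\ \limsup_{y\to x,\ t\to0_+}\ \inf_{u'\in B(u,\varepsilon)}\frac{f(y+tu')-f(y)}t .$$
One has $\partial^Ff\subset\partial^Cf$ and $f^C\le f^\circ$, where
$$f^\circ(x,u):=\limsup_{y\to x,\ t\to0_+}\frac{f(y+tu)-f(y)}t .$$
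The one-sided directional derivative is denoted by $f'(x,u)$. We write
$$\Delta_hf(x):=f(x+h)+f(x-h)-2f(x).$$
If $\partial^Ff(x)\neq\emptyset$, then $\liminf_{h\to0}\Delta_hf(x)/\|h\|\ge0$.

**Definition 2.1** ([11, Def. 3.1]). Let $x^*\in\partial^Ff(x)$. The function $f$ is *equi-subdifferentiable at $(x,x^*)$* if there is $\rho>0$ such that to each $\varepsilon>0$ corresponds $\delta>0$ with
$$\langle y^*,h\rangle\le f(x+h)-f(x)+\varepsilon\|h\| \tag{2.1}$$
whenever $\|h\|<\delta$ and $y^*\in\partial^Ff(x)\cap B(x^*,\rho)$. It is *equi-subdifferentiable at $x$* if one can take $\rho=+\infty$. We call $f$ *nowhere equi-subdifferentiable* if it is equi-subdifferentiable at no pair $(x,x^*)$.

A nowhere equi-subdifferentiable function has none of the properties of [11, Def. 3.1] at any point, for any subdifferential containing $\partial^F$. Indeed, each of them implies the first property above at some pair. Note also that adding a function with Fréchet derivative $0$ at $x$ affects neither $\partial^Ff(x)$ nor these properties at $x$.

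By a *modulus* we mean a continuous, concave, nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$. A function $f$ *has modulus $\omega$* if $|f(x)-f(y)|\le\omega(\|x-y\|)$ for all $x,y$. We write $f\in C^\omega(X)$ if, for some $C$,
$$|f(x)-f(y)|\le C\omega(\|x-y\|)\qquad\text{whenever }\|x-y\|\le1.$$
This class contains the Lipschitzian functions, and reduces to them when $\omega'(0):=\lim_{t\to0_+}\omega(t)/t$ is finite.

**Lemma 2.2.** *Let $\sigma,\omega$ be moduli with $\sigma=o(\omega)$ at $0$, and let $\varepsilon>0$. For all small $\eta>0$ one has $\min(\sigma,\eta)\le\varepsilon\omega$ on $\mathbb R_+$.*

*Proof.* Choose $t_0>0$ with $\sigma\le\varepsilon\omega$ on $[0,t_0]$ and take $\eta\le\varepsilon\omega(t_0)$. □

## 3 A Classification of Spaces and Moduli

**Theorem 3.1.** *For a Banach space $X$ and a modulus $\omega$, the following assertions are equivalent:*

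(a) *some $f\in C^\omega(X)$ is densely subdifferentiable and nowhere equi-subdifferentiable;*

(b) *$X$ is infinite dimensional, and either $\omega'(0)=+\infty$ or $X$ is not Asplund.*

The implication (a)⇒(b) follows from the first two assertions of the next proposition. The third, a category argument of a familiar kind, shows that the dense domain in (a) is necessarily meager.

**Proposition 3.2.** *Let $f:X\to\mathbb R$ be continuous.*

(a) *If $X$ is finite dimensional, $f$ is equi-subdifferentiable at every pair in the graph of $\partial^Ff$.*

(b) *If $X$ is Asplund and $f$ is Lipschitzian, $f$ is equi-subdifferentiable at the points of a dense set.*

(c) *In any $X$, $f$ is equi-subdifferentiable at every point of $\operatorname{dom}\partial^Ff$ outside a meager subset of $X$.*

*Proof.* (a) A bounded subset of $\partial^Ff(x)$ contains a finite $\varepsilon$-net. One $\delta$ gives (2.1) for all members of the net, hence for the whole subset with $2\varepsilon$ in place of $\varepsilon$.

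(b) By [12], a Lipschitzian function on an Asplund space is Fréchet differentiable on a dense set. At such points $\partial^Ff$ is a singleton.

(c) Let $A_{m,n}$ be the set of $z$ for which some $z^*$ with $\|z^*\|\le n$ satisfies
$$f(z+h)\ge f(z)+\langle z^*,h\rangle-\|h\|/m\qquad(\|h\|\le1/n).$$
These sets are closed, by weak\* compactness. Let $x\in\operatorname{dom}\partial^Ff$ lie outside the meager union of their boundaries. Given $m$, there are $n$ and $\delta\in(0,1/n]$ with $B(x,\delta)\subset A_{m,n}$. For $\|h\|<\delta$ and $t\in(0,1)$, apply the inequality at $z=x+th$ to the increments $-th$ and $(1-t)h$. A convex combination gives
$$f(x+th)-f(x)\le t\big(f(x+h)-f(x)\big)+2t\|h\|/m .$$
Dividing by $t$ and letting $t\to0_+$ yields (2.1), with $\varepsilon=2/m$, for all $y^*\in\partial^Ff(x)$. □

All our examples use the same obstruction.

**Lemma 3.3.** *Let $(e_k)$ be bounded in $X$, let $r_k\to0_+$, and suppose $f(x\pm r_ke_k)=f(x)$ for all $k$. Suppose $\partial^Ff(x)$ contains a bounded sequence $(y_k^*)$ with $\liminf_k\langle y_k^*,e_k\rangle>0$. Then $f$ is not equi-subdifferentiable at $(x,x^*)$ for any $x^*\in\partial^Ff(x)$.*

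*Proof.* The increments $\pm r_ke_k$ show that $\langle x^*,e_k\rangle\to0$. Given $\rho>0$, choose $s\in(0,1)$ so small that all the subgradients $v_k^*:=(1-s)x^*+sy_k^*$ lie in $B(x^*,\rho)$. Then $\liminf_k\langle v_k^*,e_k\rangle>0$. If Definition 2.1 held with this $\rho$, taking $h=r_ke_k$ would give $\limsup_k\langle v_k^*,e_k\rangle\le0$. □

Every infinite dimensional Banach space contains a normalized basic sequence. By the Hahn–Banach theorem, it thus has a biorthogonal sequence $(e_k,e_k^*)$ with $\|e_k\|=1$ and $\|e_k^*\|\le K$ for some $K\ge1$. Given such a biorthogonal sequence and numbers $r_k\in(0,2^{-k}]$, put
$$x_k:=\langle e_k^*,x\rangle,\qquad d_k(x):=\operatorname{dist}(x_k,r_k\mathbb Z).$$
For a nowhere dense set $P\subset\mathbb R\setminus\mathbb Z$, put
$$A(P):=\{x: x_k\notin r_kP\text{ for all }k,\quad x_k\in r_k\mathbb Z\text{ for all large }k\}.$$
This set is dense. Indeed, an arbitrarily small change of the first $n$ coordinates makes them avoid the sets $r_kP$, and rounding the others adds a vector of norm at most $\sum_{k>n}r_k$.

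Let $A:=A(\mathbb Z+\frac12)$. Near a point $x\in A$, each $d_k$ is convex, so $\partial^Fd_k(x)\neq\emptyset$. Moreover, $e_k^*\in\partial^Fd_k(x)$ when $d_k(x)=0$.

**Proposition 3.4.** *If $X$ is infinite dimensional and $\omega'(0)=+\infty$, assertion* (a) *of Theorem 3.1 holds.*

*Proof.* We have $|d_k(x)-d_k(y)|\le K\min(\|x-y\|,r_k)$. By Lemma 2.2, we can choose $r_k$ so that $kd_k$ has modulus $2^{-k}\omega$. Then $f:=\sum_{k\ge1}kd_k$ has modulus $\omega$ and admits each $r_ke_k$ as a period.

Let $x^*\in\partial^Ff(x)$. Only the $k$th term varies along $x+\mathbb Re_k$. Hence $x_k\notin r_k(\mathbb Z+\frac12)$, and $|\langle x^*,e_k\rangle|=k$ unless $x_k\in r_k\mathbb Z$. It follows that $x\in A$.

Conversely, let $x\in A$, with $d_k(x)=0$ for $k>n$, and let $x_0^*$ be a subgradient of $\sum_{i\le n}id_i$ at $x$. For $k>n$ we have $f\ge\sum_{i\le n}id_i+d_k$, with equality at $x$. Thus $x_0^*+e_k^*\in\partial^Ff(x)$, and Lemma 3.3 applies. □

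## 4 Lipschitzian Examples in Non-Asplund Spaces

In the preceding proof, unbounded slopes removed all subgradients outside $A$. For a Lipschitzian example we remove them by roughness instead, acting in directions which the coordinates $x_k$ do not see.

**Lemma 4.1.** *If $X$ is not Asplund, there are a closed subspace $Y$ of infinite codimension, $\kappa\in(0,1)$ and a convex $1$-Lipschitzian $p:X\to\mathbb R$ such that*
$$\forall x\in X,\ \forall t>0,\ \exists h\in Y:\qquad\|h\|=t,\quad\Delta_hp(x)\ge\kappa t. \tag{4.1}$$

*Proof.* We use a standard property of non-Asplund spaces ([4, Section I.5]). There are a closed separable subspace $X_0$, a nonempty weak\* compact subset $W_0$ of the unit ball of $X_0^*$, and $\varepsilon>0$, such that each nonempty relatively weak\* open $U\subset W_0$ has diameter greater than $3\varepsilon$.

Given such a $U$ and a finite dimensional subspace $M\subset X_0^*$, we claim that some unit vector $y\in X_0$ annihilated by $M$ satisfies $\langle u^*-v^*,y\rangle>\varepsilon$ for some $u^*,v^*\in U$. Otherwise $\operatorname{dist}(u^*-v^*,M)\le\varepsilon$ for all $u^*,v^*\in U$. The bounded set $U$ is then covered by finitely many closed balls of radius $3\varepsilon/2$. These balls are weak\* closed, so one of them contains a nonempty relatively open subset of $U$, a contradiction.

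Let $(U_n)$ be a countable base of nonempty open sets of the metrizable space $W_0$. Inductively, choose $y_n$ as in the claim for $U_n$ and $M=\operatorname{span}\{z_i^*:i<n\}$, and then choose $z_n^*\in X_0^*\setminus M$ vanishing at $y_1,\dots,y_n$. The closed span $Y$ of the $y_n$ is annihilated by all the $z_n^*$, so it has infinite codimension.

Let $J:X^*\to X_0^*$ be the restriction map. By Zorn's lemma there is a minimal weak\* compact subset $W$ of the unit ball of $X^*$ with $J(W)=W_0$. Put $p(x):=\max_{u^*\in W}\langle u^*,x\rangle$. Given $x$ and $t$, let
$$V:=\{u^*\in W:\langle u^*,x\rangle>p(x)-\varepsilon t/4\}.$$
By minimality, the open set $W_0\setminus J(W\setminus V)$ is nonempty. It is contained in $J(V)$, so $J(V)$ contains some $U_n$. Take $u^*,v^*\in V$ with $\langle u^*-v^*,y_n\rangle>\varepsilon$, and $h:=ty_n$. Then
$$p(x+h)+p(x-h)\ge\langle u^*,x+h\rangle+\langle v^*,x-h\rangle>2p(x)+\varepsilon t/2 .$$
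Thus (4.1) holds with $\kappa:=\varepsilon/2$. □

The function $-p$ has no Fréchet subgradients. We now flatten it at a dense set of points without creating a subgradient anywhere else.

**Proposition 4.2.** *Let $Y$ be as in Lemma 4.1 and let $A$ be any dense subset of $X$. There are a $2$-Lipschitzian $w:X\to\mathbb R$ and a dense meager set $D\subset A$ such that $w$ has Fréchet derivative $0$ at each point of $D$, while*
$$\liminf_{h\to0,\ h\in Y}\frac{\Delta_hw(x)}{\|h\|}<0\qquad\forall x\in X\setminus D. \tag{4.2}$$

*Proof.* Put $s_k:=2^{-k}$, $\delta_k:=\kappa(1-2^{-k})/8$ and $D_0:=\emptyset$. Let $D_{k+1}$ be a maximal subset of $A$ containing $D_k$ whose points are at mutual distances at least $s_k$. The set $D:=\bigcup_kD_k$ is dense and meager. Call the points of $D_{k+1}\setminus D_k$ the *centers of rank $k$*.

We construct continuous functions $u_k:X\to\mathbb R$ and functions $a_k:X\setminus D_k\to(0,1]$ with the following property.

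$(H_k)$ For each $s>0$ there is $\rho>0$ such that, whenever $\operatorname{dist}(x,D_k)\ge s$ and $\|y-x\|\le\rho$, one has $a_k(x)\ge\rho$ and
$$\big|u_k(y)-u_k(x)+a_k(x)(p(y)-p(x))\big|\le\delta_ka_k(x)\|y-x\|. \tag{4.3}$$

Since a segment meets $D_k$ in finitely many points, $(H_k)$ implies that $u_k$ is $2$-Lipschitzian. We start with $u_0:=-p$ and $a_0:=1$.

*The inductive step.* Let $\rho_k\le s_k$ be given by $(H_k)$ for $s=s_k/2$, and put $\eta:=\rho_k(\delta_{k+1}-\delta_k)/9$. Choose positive radii with
$$R_k\le\kappa\rho_k^2/96,\qquad R_k':=R_ke^{-1/\eta},\qquad R_k'':=\kappa R_k'/32,$$
requiring also $R_k\le R_{k-1}''/6$ if $k\ge1$. Define the continuous functions
$$\alpha(r):=\begin{cases}0,&0\le r\le R_k',\\ \eta\log(r/R_k'),&R_k'\le r\le R_k,\\1,&r\ge R_k,\end{cases}\qquad
\beta(r):=\begin{cases}(r/R_k'')^\eta,&0\le r\le R_k'',\\1-\alpha(r),&r\ge R_k''.\end{cases}$$
The balls $B(z,s_k/2)$ about the centers of rank $k$ are disjoint, and their points are at distance at least $s_k/2$ from $D_k$. On such a ball, writing $r:=\|x-z\|$, set
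$$u_{k+1}(x):=u_k(z)+\alpha(r)\big(u_k(x)-u_k(z)\big)-\beta(r)\big(p(x)-p(z)\big),$$
$$a_{k+1}(x):=\alpha(r)a_k(x)+\beta(r)\qquad(x\ne z).$$
Elsewhere, keep $u_k$ and $a_k$. Nothing changes where $r\ge R_k$, so $u_{k+1}$ is continuous. The function $a_{k+1}$ takes values in $(0,1]$, and
$$a_{k+1}(x)\ge a_k(x)\quad\text{unless }\|x-z\|<R_k''\text{ for a center }z\text{ of rank }k. \tag{4.4}$$

To check $(H_{k+1})$, let $\operatorname{dist}(x,D_{k+1})\ge s$. If $x$ is farther than $2R_k$ from every center of rank $k$, nothing has changed on $B(x,R_k)$, and $(H_k)$ applies.

Otherwise $r:=\|x-z\|\in[s,2R_k]$ for such a center $z$, and
$$a_{k+1}(x)\ge\min\big(\rho_k,(s/R_k'')^\eta\big).$$
Let $\|y-x\|\le\min(\rho_k,s/2)$. Then $r':=\|y-z\|\in[r/2,3r/2]$, so $y\in B(z,s_k/2)$. The left side of (4.3) for $k+1$ is at most
$$\alpha(r)\delta_ka_k(x)\|y-x\|+E,\qquad E:=\big(2|\alpha(r')-\alpha(r)|+|\beta(r')-\beta(r)|\big)r'.$$
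As $\alpha(r)a_k(x)\le a_{k+1}(x)$, it suffices to show
$$E\le(\delta_{k+1}-\delta_k)a_{k+1}(x)\|y-x\|. \tag{4.5}$$
The bounds $|\alpha'(t)|,|\beta'(t)|\le\eta/t$ give $E\le9\eta\|y-x\|$. This proves (4.5) when $r\ge R_k''$, since then $a_{k+1}(x)\ge\rho_k$.

When $r<R_k''$, the interval $[r/2,3r/2]$ lies in $(0,R_k')$, where $\alpha=0$ and $\beta(t)/t$ is nonincreasing. On that interval $|\beta'(t)|\le\eta\beta(t)/t\le2\eta\beta(r)/r$. Hence $E\le3\eta\beta(r)\|y-x\|$, which gives (4.5) because $a_{k+1}(x)=\beta(r)$. This completes the induction.

*The limit.* We have $|u_{k+1}-u_k|\le3R_k$ and $R_{k+1}\le R_k/2$. Thus $(u_k)$ converges uniformly to a $2$-Lipschitzian function $w$, and
$$|w-u_k|\le6R_k. \tag{4.6}$$
Let $z$ be a center of rank $k$ and let $r:=\|y-z\|$ be small. Then $|u_{k+1}(y)-u_{k+1}(z)|\le\beta(r)r=o(r)$. For $j>k$, the function $u_{j+1}-u_j$ vanishes on $B(z,s_j/2)$ and is bounded by $s_j^2$. Therefore
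$$|w(y)-u_{k+1}(y)|\le\sum_{j:\,s_j\le2r}s_j^2=O(r^2),$$
and $w$ has derivative $0$ at $z$.

*Proof of* (4.2). Let $x\notin D$. Suppose first that, for infinitely many $k$, $\|x-z\|<R_k''$ for a center $z$ of rank $k$. On $B(z,R_k')$, the function $u_{k+1}+p$ differs from a constant by $(1-\beta)(p-p(z))$, which is bounded by $R_k''$. By (4.6), $w+p$ differs there from that constant by at most $2R_k''$. Taking $h$ from (4.1) with $t=R_k'/2$, we get
$$\Delta_hw(x)\le-\kappa t+8R_k''=-\kappa t/2 .$$
This proves (4.2) in the first case.

In the remaining case, (4.4) gives $a:=\inf_ka_k(x)>0$. There are infinitely many $k$ with $\operatorname{dist}(x,D_k)\ge s_k/2$. Otherwise we could choose $z_k\in D_k\cap B(x,s_k/2)$ for all large $k$. The separation of $D_{k+1}$ would force $z_k=z_{k+1}$, and so $x\in D$.

For each of these infinitely many $k$, take $h$ from (4.1) with $t=\rho_k$. By (4.3), (4.6) and $a_k(x)\ge\rho_k$,
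$$\Delta_hw(x)\le-\tfrac34\kappa a_k(x)t+24R_k\le-\tfrac12\kappa a_k(x)t\le-\tfrac12\kappa at .$$
Thus (4.2) holds in this case too. □

*End of the proof of Theorem 3.1.* It remains to give a Lipschitzian example when $X$ is not Asplund. Take $Y$ from Lemma 4.1. Lifting a bounded biorthogonal sequence from $X/Y$ and normalizing, we obtain $(e_k,e_k^*)$ as in Section 3, with every $e_k^*$ vanishing on $Y$. With $r_k:=2^{-k}$, put
$$g_n:=\sup_{k\ge n}d_k,\qquad G:=\sum_{n\ge1}2^{-n}g_n .$$
The function $G$ is Lipschitzian. It is invariant under translation by $Y$ and by each $r_ke_k$.

Let $x\in A=A(\mathbb Z+\frac12)$, with $d_k(x)=0$ for $k\ge m$. Each supremum $g_n(x)$ is attained, so each $g_n$ has a subgradient at $x$. Let $x_0^*$ be a subgradient of $\sum_{n<m}2^{-n}g_n$ at $x$. For $k\ge m$,
$$G\ge\sum_{n<m}2^{-n}g_n+2^{-m}d_k,$$
with equality at $x$. Hence $x_0^*+2^{-m}e_k^*\in\partial^FG(x)$. By Lemma 3.3, $G$ is equi-subdifferentiable at no pair $(x,x^*)$ with $x\in A$.

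Apply Proposition 4.2 to $A$ and set $f:=G+w$. Since $\Delta_hf=\Delta_hw$ for $h\in Y$, the function $f$ has no subgradient outside $D$. At $x\in D$, the derivative of $w$ is $0$. So $\partial^Ff(x)=\partial^FG(x)\ne\emptyset$, and $f$ is equi-subdifferentiable at no pair $(x,x^*)$. □

**Corollary 4.3.** *A Banach space is Asplund if, and only if, every densely subdifferentiable Lipschitzian function on it is equi-subdifferentiable at some pair.*

**Remark.** The function $w$ shows that the implications (b)⇒(a) of [11, Thms 5.1, 5.3] fail in every non-Asplund space, even for densely differentiable Lipschitzian functions. Its Fréchet subdifferential has graph $D\times\{0\}$, so it is monotone. Suppose $w$ were uniformly subdifferentiable around a pair $(\overline x,0)$. There would be a ball $U$ such that, for each $\varepsilon>0$ and some $\delta>0$,
$$w(x+h)\ge w(x)-\varepsilon\|h\|\qquad(x\in D\cap U,\ \|h\|<\delta).$$
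By continuity this would hold for all $x\in U$. The meager set $D$ would then contain $U$, which is impossible.

## 5 Regularity and Subdifferential Characterizations

A Schauder basis with partial sum projections $\Pi_N$ is *shrinking* if $\|x^*-\Pi_N^*x^*\|\to0$ for every $x^*$. An infinite dimensional space which is reflexive, or has separable dual, has an infinite dimensional quotient with such a basis. In the first case one dualizes a basic sequence of $X^*$. The second case is a theorem of Johnson and Rosenthal [7].

**Theorem 5.1.** *Suppose $X$ has an infinite dimensional quotient with a shrinking basis, and let $\omega'(0)=+\infty$. There are $f,g\in C^\omega(X)$ such that:*

(a) *$\partial^Ff(x)=\partial^Cf(x)=\partial^Fg(x)=\partial^Cg(x)$ for every $x\in X$, and this set is nonempty on a dense set containing $0$;*

(b) *$f$ is nowhere equi-subdifferentiable and nowhere Gâteaux differentiable;*

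(c) *$\langle x^*,h\rangle\le g(h)-g(0)$ for all $x^*\in\partial^Fg(0)$ and all $h\in X$. In particular, $g$ is equi-subdifferentiable at $0$.*

The condition on $\omega$ is necessary. For a Lipschitzian $f$ the Clarke subdifferential is never empty, so (a) and (b) would contradict Proposition 3.2 (c).

We first replace the sawtooth by a profile with infinite slope on a Cantor set. That set will carry a staircase which the subdifferential cannot detect.

**Lemma 5.2.** *Let $\sigma$ be a modulus with $\sigma'(0)=+\infty$ and $\sigma(t)\ge t$. There are a closed, null, $1$-periodic set $P\subset\mathbb R\setminus\mathbb Z$ containing $\mathbb Z+\frac12$, and functions $\psi,c:\mathbb R\to\mathbb R_+$ with modulus a multiple of $\sigma$, such that:*

(a) *$\psi$ is even, $1$-periodic, increasing on $[0,\frac12]$, and equal to $|t|$ near $0$;*

(b) *off $\mathbb Z\cup P$, $\psi$ is $C^1$ with $|\psi'|\ge1$; moreover, $\psi$ is locally absolutely continuous and $|\psi'(t)|\to+\infty$ as $\operatorname{dist}(t,P)\to0_+$;*

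(c) *$c(0)=0$, $c$ is locally constant off $P$, and $c(t)$ does not increase when $t$ moves toward a nearest integer;*

(d) *$c(t)\le|t|+1$ and $|t|\le\psi(t)+c(t)$ for all $t$.*

*Proof.* Let $I_0:=[\frac13,\frac12]$. To obtain $I_{j+1}$, divide the components of $I_j$ into finitely many intervals of length at most $\eta_j$ and keep the closed right half of each. Let $F_j$ be the distribution function of normalized Lebesgue measure on $I_j$. The difference $F_{j+1}-F_j$ vanishes off $I_j$ and at the division points. Its oscillation on an interval of length $t$ is at most $|I_j|^{-1}\min(t,\eta_j)$. By Lemma 2.2, we can choose $\eta_j$ so that this is at most $2^{-j}\sigma(t)$.

Then $F:=\lim_jF_j$ is nondecreasing, with modulus a multiple of $\sigma$. It equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac12,+\infty)$. It is locally constant off the compact null set $P_0:=\bigcap_jI_j$, which contains $\frac12$. Put
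$$P:=\mathbb Z+(P_0\cup(-P_0)),\qquad c(t):=\sum_{j\ge0}F(|t|-j).$$
For an integer $j\ge0$, one has $c(t)=j$ when $j-\frac12\le|t|\le j+\frac13$. Since $c$ is nondecreasing in $|t|$, this gives (c), $c(t)\le|t|+1$, and $|t|\le c(t)+\operatorname{dist}(t,\mathbb Z)$. The modulus of $c$ follows from that of $F$ and from $\sigma(t)\ge t$.

Next choose $\lambda_j\ge12$, tending to infinity, and let
$$v(t):=1+\sum_{j\ge1}\max\big(0,1-\lambda_j\operatorname{dist}(t,P_0)\big).$$
Then $v=1$ on $[0,\frac14]$, $v$ is finite and continuous off $P_0$, and $v\to+\infty$ at $P_0$. As $P_0$ is compact and null, Lemma 2.2 lets us take $\lambda_j$ so large that the integral of the $j$th term over any interval of length $t$ is at most $2^{-j}\sigma(t)$. The function
$$\psi(t):=\int_0^{\operatorname{dist}(t,\mathbb Z)}v(s)\,ds$$
has the required properties. □

*Proof of Theorem 5.1.* Suppose first that $X$ itself has a normalized shrinking basis $(e_k)$, with coordinate functionals $e_k^*$. Apply Lemma 5.2 to $\sigma(t):=t+\sqrt{t\omega(t)}$, which is a modulus with $\sigma'(0)=+\infty$ and $\sigma=o(\omega)$ at $0$. For $r_k\in(0,2^{-k}]$, put
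$$\psi_k(x):=r_k\psi(x_k/r_k),\qquad c_k(x):=r_kc(x_k/r_k).$$
By concavity, $r\sigma(t/r)\le\sigma(t)$ for $0<r\le1$. So all these functions have modulus $C\sigma$, with $C$ independent of $k$ and $r_k$. Since $0\le\psi_k\le r_k\max\psi$, Lemma 2.2 lets us choose $r_k$ so that $k\psi_k$ has modulus $2^{-k}\omega$. Define
$$S:=\sum_kk\psi_k,\qquad q:=\sup_k\psi_k,\qquad\theta:=\sup_kc_k,$$
$$f:=S^2+q,\qquad g:=f+\theta .$$
As $S$ is bounded, $f,g\in C^\omega(X)$. At each point both suprema are attained, because their terms are nonnegative and tend to $0$.

*Step 1: the Clarke subdifferentials are empty outside $A(P)$.* Let $\varphi$ be $f$ or $g$. Suppose $y'$ is obtained from $y$ by moving the $k$th coordinate toward a nearest point of $r_k\mathbb Z$, without passing it. Neither $q$ nor $\theta$ increases, so
$$\varphi(y')-\varphi(y)\le-kS(y)\big(\psi_k(y)-\psi_k(y')\big). \tag{5.1}$$
Let $x\notin A(P)$. Then $S(x)>0$.

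If $x_k\in r_kP$ for some $k$, Lemma 5.2 (b) shows that $(\psi_k(y)-\psi_k(y'))/\|y-y'\|\to+\infty$ as $y,y'\to x$. Using moves of length $t\varepsilon/2$ in the definition of $\varphi^C$, we obtain $\varphi^C(x,0)=-\infty$.

Otherwise $x_k\notin r_k(\mathbb Z\cup P)$ for infinitely many $k$. For each such $k$, the direction $\pm e_k$ of the move is the same for all $y$ near $x$. For that sign, (5.1) gives $\varphi^C(x,\pm e_k)\le-kS(x)$.

In both cases $\varphi^C(x,\cdot)$ has no continuous linear minorant, so $\partial^C\varphi(x)=\emptyset$. Taking $y=x$ in (5.1) also shows that $f$ is not Gâteaux differentiable at $x$.

*Step 2: the four subdifferentials agree on $A(P)$.* Let $x\in A(P)$, with $x_k\in r_k\mathbb Z$ for $k>n$. Fix $N\ge n$ and put $E_N:=\operatorname{span}(e_1,\dots,e_N)$. Consider the continuous functions $\varphi$ for which $\varphi'(x,u)$ exists and
$$\varphi^\circ(x,u)=\varphi'(x,u)\in\mathbb R\qquad\forall u\in E_N. \tag{5.2}$$
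Each $\psi_k$ has this property, since near any point outside $P$ the function $\psi$ is either $C^1$ or a translate of $|\cdot|$. So do $\sum_{k>N}k\psi_k$ and $\sup_{k>N}\psi_k$, which are invariant under translation by $E_N$. Property (5.2) is preserved by finite sums, finite maxima and squares of nonnegative functions. Hence $f$ has it.

The functions $c_1,\dots,c_N$ are constant near $x$. Thus $\theta(y+tu)=\theta(y)$ for $u\in E_N$, $y$ near $x$ and $t$ small. Consequently $g^\circ(x,\cdot)=f^\circ(x,\cdot)$ on $E_N$.

Let $x^*\in\partial^Cf(x)\cup\partial^Cg(x)$. We have shown that $x^*\le f'(x,\cdot)$ on $E_N$. The restriction of $f$ to the finite dimensional space $x+E_N$ is Lipschitzian near $x$, so
$$f(x+u)-f(x)\ge\langle x^*,u\rangle-o(\|u\|)\qquad(u\in E_N).$$
Also $f(x+h)\ge f(x+\Pi_Nh)$, because $\psi_k(x+\Pi_Nh)=0$ for $k>N$. Therefore
$$\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\|x^*-\Pi_N^*x^*\|.$$
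Letting $N\to\infty$, we get $x^*\in\partial^Ff(x)$.

Finally, $\theta(x)=c_k(x)$ for some $k$, and this $c_k$ is constant near $x$. So $x$ is a local minimizer of $\theta$, whence $\partial^Ff(x)\subset\partial^Fg(x)$. Together with $\partial^F\subset\partial^C$, these inclusions prove the equalities in (a).

*Step 3: the obstruction on $A(P)$.* Keep $x$ and $n$ as in Step 2. Each $\psi_i$ has a subgradient at $x$, and $\pm e_k^*\in\partial^F\psi_k(x)$ for $k>n$.

If $S(x)=0$, then $f\ge\psi_k$ with equality at $x$, so $\pm e_k^*\in\partial^Ff(x)$.

If $S(x)>0$, choose $j$ with $q(x)=\psi_j(x)$. For $k>n$,
$$f\ge2S(x)\Big(\sum_{i\le n}i\psi_i+\psi_k\Big)-S(x)^2+\psi_j,$$
with equality at $x$. Hence $x_0^*\pm2S(x)e_k^*\in\partial^Ff(x)$ for some $x_0^*$ independent of $k$.

In both cases $\partial^Ff(x)$ has more than one element, so $f$ is not Gâteaux differentiable at $x$. Since $r_ke_k$ is a period of $f$, Lemma 3.3 applies. As $A(P)$ is dense and contains $0$, assertions (a) and (b) are proved.

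*Step 4: the origin.* For finitely supported $u$ one has $f'(0,u)=\max_k|u_k|$. Let $x^*\in\partial^Fg(0)=\partial^Ff(0)$. By density and Lemma 5.2 (d), for all $h\in X$,
$$\langle x^*,h\rangle\le\sup_k|h_k|\le\sup_k\big(\psi_k(h)+c_k(h)\big)\le g(h).$$
Since $g(0)=0$, this is (c).

*Step 5: quotients.* Let $Q:X\to Z$ be a quotient map onto an infinite dimensional space with a shrinking basis, and construct $f,g$ on $Z$. For $\varphi\in\{f,g\}$, openness of $Q$ gives $(\varphi\circ Q)^C(x,u)=\varphi^C(Qx,Qu)$. Every Clarke subgradient of $\varphi\circ Q$ therefore vanishes on $\ker Q$, and
$$\partial^C(\varphi\circ Q)(x)=Q^*\partial^C\varphi(Qx)=Q^*\partial^F\varphi(Qx)\subset\partial^F(\varphi\circ Q)(x).$$
Thus (a) and (c) hold for $f\circ Q$ and $g\circ Q$. Lemma 3.3 applies to $f\circ Q$ with a bounded sequence of liftings of the $e_k$. A Gâteaux derivative of $f\circ Q$ at $x$ would induce one of $f$ at $Qx$. So (b) holds as well. □

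Since $f$ and $g$ have the same subdifferentials at all points, question (3) has a negative answer.

**Corollary 5.3.** *Let $X$ and $\omega$ be as in Theorem 5.1, and let $\partial$ be any subdifferential lying between $\partial^F$ and $\partial^C$. For $\varphi\in C^\omega(X)$, none of the three pointwise properties* (a), (b), (c) *of* [11, Def. 3.1] *is equivalent to a condition involving only the multimap $\partial\varphi$ and the reference point or pair.*

*Proof.* We have $\partial f=\partial g$ on $X$. At the origin, $g$ has all three properties and $f$ has none. □
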